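# Events versus Auxiliary Variables: The Price of Event-Wise Adaptation over Euclidean Wasserstein Balls

Claude

*Autonomous unpublished manuscript*

The robust stochastic optimization model of Chen, Sim and Xiong has two means of making a recourse decision more flexible: additional events and additional auxiliary random variables. We determine, up to absolute constants, what the two can achieve together in the worst case. The setting is two-stage linear optimization with fixed recourse and fixed costs, over Euclidean Wasserstein balls of type 1 or type ∞ with support $\mathbb R^n$. With $K$ events per sample and $k$ auxiliary random variables, the best event-wise affine adaptation is, in the worst case, as conservative as multiplying the radius by a factor of order

$$1+\frac{n}{\sqrt{Kk}}+K^{-1/n}\sqrt{\frac{n\log\big(2+n/(k+\log K)\big)}{\log(2+k/n)}}.$$

The upper bound is attained by second-order conic ambiguity sets that do not depend on the second-stage problem. The lower bound uses one problem of exponential size and allows arbitrary partitions and liftings tailored to it. In particular, $n$ auxiliary random variables reduce the factor from $n$ to $\sqrt n$, while events alone must be exponentially many to reach the same order. We also construct a problem of size polynomial in $n$ and $k$ on which the loss is at least of order $\sqrt{n/\log(2nkK)}$ for every $K$.

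*Key words:* distributionally robust optimization, Wasserstein ambiguity set, event-wise adaptation, lifting, lower bounds.

*History:* January 2027.

## 1. Introduction

Two-stage problems under uncertainty are usually made tractable by restricting the recourse decision, most often to an affine function (Ben-Tal et al. 2004). When this is too conservative, the modeler can partition the support and use a separate rule on each part (Bertsimas and Dunning 2016, Postek and den Hertog 2016). Alternatively, the rule can depend on additional nonlinear features (Chen and Zhang 2009, Georghiou et al. 2015, Bertsimas et al. 2019).

The robust stochastic optimization (RSO) model of Chen et al. (2020) contains both devices, as *events* and *auxiliary random variables*. It represents a Wasserstein ball with one event per sample and a single auxiliary random variable. On newsvendor instances with five or seven items and box supports, the reported 90th-percentile gaps of the resulting approximation are at most one percent. They grow considerably when the rule is denied the events, and further when it is also denied the auxiliary variable. No worst-case guarantee is given. This leaves open how far the approximation can be improved by adding events or auxiliary variables, and at what rate one substitutes for the other.

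In this paper, we answer both questions for problems with fixed recourse and fixed costs, over Euclidean Wasserstein balls of type 1 or ∞ with unrestricted support. We find the optimal worst-case factor up to absolute constants, for every dimension $n$, number $K$ of events per sample, and number $k$ of auxiliary random variables. At first, only the product $Kk$ matters. Events then stop helping: with $k=1$, the factor stays of order $\sqrt{n\log n}$ from $K=n/\log n$ to $K=\exp(n^{0.99})$. Auxiliary random variables pass this plateau, but no polynomial amount of both resources gives an order below $\sqrt{n/\log n}$. The problem that proves the lower bound is exponentially large, so we also give bounds in terms of the number of second-stage constraints.

The closest approximation guarantees concern robust problems with nonnegative right-hand sides. Bertsimas and Goyal (2012) obtain a square-root factor for affine rules. Ben-Tal et al. (2020) and Thomä et al. (2022) obtain a fourth-root factor for particular piecewise affine rules on the nonnegative part of a ball. El Housni and Goyal (2018) prove lower bounds for piecewise *static* rules under uncertain constraint coefficients. The multipolar rules of Ben-Ameur et al. (2018), on which our upper bound builds, converge as poles are added. Rezaei et al. (2026) give convergence rates for finite adaptability in fixed dimension.

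For Wasserstein balls, Bertsimas et al. (2022) and Dai and Ho (2026) study asymptotic optimality as the radius vanishes. Georghiou et al. (2025) give structural conditions under which affine rules are exact, and Hanasusanto and Kuhn (2018) give exact conic reformulations. We know of no earlier matching bounds in the number of pieces and the number of arbitrary features. The classical geometric tools that we use are credited where they appear.

**Notations.** We write $[N]=\{1,\dots,N\}$. The Euclidean norm is $\|\cdot\|$, its unit ball in $\mathbb R^n$ is $\mathbb B$, and $\Delta=\{y\ge0\mid\mathbf 1^\top y=1\}$ is the standard simplex. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences. Random variables in an ambiguity set carry a tilde.

## 2. Framework for Refining Wasserstein Ambiguity Sets

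For a here-and-now decision $w$ and an outcome $u\in\mathbb R^n$, the second-stage cost is

$$f(w,u)=\min\{q^\top y\mid Wy\ge h(w)+T(w)u\}.\tag{1}$$

We assume that $\Pi=\{\pi\ge0\mid W^\top\pi=q\}$ is nonempty, so that $f>-\infty$. An infeasible problem has cost $+\infty$. We omit $w$ when there is no here-and-now decision.

Fix samples $\hat u_1,\dots,\hat u_S$, a radius $\theta>0$, and $p\in\{1,\infty\}$. Let $\mathcal G_p(\theta)$ consist of the distributions of $(\tilde u,\tilde s)$ under which $\tilde s$ is uniform on $[S]$ and $\|\tilde u-\hat u_{\tilde s}\|\le\theta$ holds in expectation ($p=1$) or almost surely ($p=\infty$). Their $\tilde u$-marginals form the type-$p$ Wasserstein ball (Chen et al. 2020, Theorem 2 and Appendix C). The exact worst-case cost is

$$V_p(w,\theta)=\sup_{\mathbb P\in\mathcal G_p(\theta)}\mathbb E_{\mathbb P}[f(w,\tilde u)].$$

A *$(K,k)$-refinement* splits the scenario of each sample into $K$ events and appends an auxiliary vector $\tilde v\in\mathbb R^k$. Formally, it consists of support sets $\mathcal Z_{sm}\subseteq\mathbb R^{n+k}$, for $s\in[S]$ and $m\in[K]$, and a family $\mathcal F$ of distributions of $(\tilde z,\tilde s,\tilde m)$, where $\tilde z=(\tilde u,\tilde v)$ is integrable. We require two properties:

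- Every member of $\mathcal F$ satisfies $\tilde z\in\mathcal Z_{\tilde s\tilde m}$ almost surely.
- Every member of $\mathcal G_p(\theta)$ is the $(\tilde u,\tilde s)$-marginal of a member of $\mathcal F$.

Event probabilities may be uncertain and, unlike in Chen et al. (2020), may vanish. The event-wise affine adaptation has the value

$$\begin{aligned}V_{\mathcal F}(w)=\inf\ &\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[q^\top y_{\tilde s\tilde m}(\tilde z)]\\ \text{s.t. }&Wy_{sm}(z)\ge h(w)+T(w)u&&\forall z=(u,v)\in\mathcal Z_{sm},\ s\in[S],\ m\in[K]\\&y_{sm}(\cdot)\text{ affine}&&\forall s\in[S],\ m\in[K].\end{aligned}\tag{2}$$

The two properties imply $V_{\mathcal F}(w)\ge V_p(w,\theta)$.

We call the model of Chen et al. (2020) the *base model*. It has $K=k=1$ and supports $\{(u,v)\mid\|u-\hat u_s\|\le v\}$, with $\mathbb E[\tilde v]\le\theta$ for $p=1$ and $v=\theta$ for $p=\infty$. A general refinement need not be convex or tractable. For example, $\mathcal Z_{sm}$ may be the graph of a nonlinear feature map over a region, with a different map for each event.

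A refinement *attains the factor* $\gamma\ge1$ if

$$V_{\mathcal F}(w)\le V_p(w,\gamma\theta).\tag{3}$$

For $p=1$ and finite costs, $V_1$ is affine in the radius (Lemma 1 in the appendix). Then (3) says that the premium over the sample average cost is overestimated by a factor of at most $\gamma$. If the costs are also nonnegative, it implies $V_{\mathcal F}(w)\le\gamma V_1(w,\theta)$.

## 3. Trade-Off between Events and Auxiliary Random Variables

Define

$$\Gamma(n,K,k)=1+\frac{n}{\sqrt{Kk}}+K^{-1/n}\sqrt{\frac{n\log\big(2+n/(k+\log K)\big)}{\log(2+k/n)}}.$$

For the lower bound, let the columns of $A_0$ form a $\frac12$-net of the unit sphere with at most $5^n$ points, and consider

$$f(u)=\min\{\mathbf 1^\top y\mid A_0y=u,\ y\ge0\}.\tag{4}$$

The convex hull of the net contains $\frac12\mathbb B$, so $\|u\|\le f(u)\le2\|u\|$.

**Theorem 1.** *Let $n,K,k\ge1$, $p\in\{1,\infty\}$, $\theta>0$, and $\Gamma=\Gamma(n,K,k)$.*

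*(i) For any samples, there is one $(K,k)$-refinement that satisfies*

$$V_p(w,\theta)\le V_{\mathcal F}(w)\le V_p(w,C\Gamma\theta)$$

*for every problem (1) and every $w$. Each of its support sets is described by $O(n+k)$ linear constraints and one second-order cone constraint.*

*(ii) Consider problem (4) with any number of samples, all lying in $\frac\theta2\mathbb B$. Every $(K,k)$-refinement satisfies $V_{\mathcal F}\ge c\,\Gamma\,V_p(\theta)$, and none attains a factor below $c\,\Gamma$.*

The refinement in (i) does not depend on $w$, so its bounds persist when a first-stage cost is added and $w$ is optimized. Table 1 lists several regimes.

| Events $K$ | Auxiliary variables $k$ | Order of the optimal factor |
|---|---|---|
| $K\le n/(k\log n)$ | $k\le n/\log n$ | $n/\sqrt{Kk}$ |
| $n/\log n\le K\le\exp(n^{0.99})$ | $1$ | $\sqrt{n\log n}$ |
| $n\le K\le e^n$ | $1$ | $\sqrt{n\log(2+n/\log K)}$ |
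| $K\ge e^n$ | $1$ | $1+\sqrt n\,K^{-1/n}$ |
| $1$ | $k\le n$ | $n/\sqrt k$ |
| $K\le e^n$ | $n\le k\le e^n$ | $\sqrt{n/\log(2+k/n)}$ |

**Table 1** Consequences of Theorem 1 for large $n$.

The second and last rows show that events can be ineffective over a very long range. For instance, once $k\ge n$, even $e^n$ events per sample improve the worst-case factor by only a constant. A bounded factor requires $Kk$ to be exponential in $n$.

## 4. Covering the Ball with Cells

A *$k$-cell of radius $\gamma$* in $\mathbb R^n$ is a set

$$Q=A(E\cap\Delta),$$

where $A\in\mathbb R^{n\times J}$ has columns $a_j$ of norm at most $\gamma$, and $E\subseteq\mathbb R^J$ is a subspace of dimension at most $n+k$. The number $J$ is unrestricted. Let $\gamma^\star(n,K,k)$ be the infimum of the radii for which $K$ such cells cover $\mathbb B$. Since $Q\subseteq\gamma\mathbb B$, we have $\gamma^\star\ge1$.

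The columns play the role of the poles of Ben-Ameur et al. (2018), and $E$ limits how the weights of the poles can vary. Litvak et al. (2014) also study projections of sections of a simplex. They bound the dimension of the simplex, whereas we bound the dimension of the section and the norms of the projected vertices.

**Proposition 1.** *(i) Suppose that $K$ cells of radius $\gamma$ cover $\mathbb B$, each a $k$-cell with at most $J$ columns. Then one $(K,k)$-refinement attains the factor $\gamma$ for every problem (1) and every $w$. Each support set needs $O(J+n+k)$ linear constraints and one second-order cone constraint.*

*(ii) For problem (4) with samples in $\frac\theta2\mathbb B$, every $(K,k)$-refinement satisfies $V_{\mathcal F}\ge\frac\theta2\gamma^\star(n,K,k+1)$.*

Theorem 1 therefore reduces to a geometric statement.

**Theorem 2.** *For all $n,K,k\ge1$, we have $c\,\Gamma(n,K,k)\le\gamma^\star(n,K,k)\le C\,\Gamma(n,K,k)$. The upper bound holds with cells that have at most $2n+k$ columns.*

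The lower bound combines three obstructions, each decisive in a different regime.

### Volume

**Proposition 2.** $\gamma^\star(n,K,k)\ge cK^{-1/n}\sqrt{n/\log(2+k/n)}$.

For polytopes with $n+k$ vertices, this follows from the volume estimates of Bárány and Füredi (1988) and Carl and Pajor (1988). A cell can have arbitrarily many vertices. We handle this by combining Maurey's sampling argument (Pisier 1981) with a dimension count in a tensor power of $E$.

### Inradius

**Proposition 3.** $\gamma^\star(n,K,k)\ge cn/\sqrt{Kk}$.

We first show that one cell cannot contain a large ball. A single outcome can force about $k$ randomly chosen weights to be large. The nonlinear part of the weights has only $k$ degrees of freedom, so a constant fraction of all weights, in a suitable measure, must then be large. We next leave the $K$ cells one at a time by mutually orthogonal steps, which produces the factor $\sqrt K$.

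### Gaussian Measure

**Proposition 4.** *There is an absolute constant $C_0$ such that $n\ge C_0(k+\log K)$ implies*

$$\gamma^\star(n,K,k)\ge c\sqrt{n\log\big(2+n/(k+\log K)\big)}.$$

This explains the plateau. Nonnegativity must protect the weights against the lower tails of many Gaussian variables at once, and a few auxiliary variables cannot identify which of them are in the tail.

### Constructions

Two covers are explicit. The cube $[-1,1]^n$ is a 1-cell of radius $n$, and Proposition 1 turns it into the base model. The set $\{x\mid\|x\|_1\le\sqrt n\}$ is an $n$-cell of radius $\sqrt n$. It corresponds to adding the support constraints

$$|u_i-\hat u_{si}|\le t_i\quad\forall i\in[n],\qquad\sum_{i\in[n]}t_i=\sqrt n\,v,$$

and adapting to $t$ as well. This is a lifting of the kind used by Chen and Zhang (2009). By Theorem 1, its factor $\sqrt n$ has the optimal order among refinements with $O(n)$ auxiliary variables and at most $e^n$ events per sample.

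The other covers use random rotations of a block norm, in the manner of Milman and Schechtman (1997), together with rounding of auxiliary variables and standard net constructions.

## 5. Problems with Few Constraints

Problem (4) has exponentially many constraints. The next theorem shows that this is necessary for a factor of order $n$, and that a loss close to $\sqrt n$ remains at polynomial size.

**Theorem 3.** *Let $p\in\{1,\infty\}$ and $\theta>0$.*

*(i) For every problem (1) with $L$ constraints, any samples, every $w$, and every $K$, some $(K,1)$-refinement attains the factor*

$$C\Big(1+\log(2L)\sqrt{n/\log(2KL)}\Big).$$

*The refinement may depend on the problem and on $w$. For $K=1$, it is the base model.*

*(ii) For all $n$ and $k$, there is a problem with $L=2n^2(n+k+1)^2+1$ constraints and one sample for which $V_p(\theta)$ is a positive multiple of $\theta$ and the following holds. For every $K$, every $(K,k)$-refinement satisfies*

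$$V_{\mathcal F}\ge c\sqrt{n/\log(2KL)}\;V_p(\theta).$$

The problem in (ii) is a conditional value-at-risk. With $N=n^2(n+k+1)^2$ and suitable vectors $a_j\in\{\pm n^{-1/2}\}^n$, it reads

$$f(u)=\min\Big\{t+\frac1n\sum_{j\in[N]}y_j\ \Big|\ y_j\ge a_j^\top u-t\ \ \forall j\in[N],\ y\ge0,\ t\ge0\Big\}.\tag{5}$$

On this problem, the two parts of Theorem 3 agree up to a factor $O(\log L)$ for every $K$. For $K>1$, part (i) is an existence result, and we do not claim that its events can be found efficiently.

## 6. Conclusion

For Euclidean Wasserstein balls of type 1 and ∞ with unrestricted support, $\Gamma(n,K,k)$ describes the worst-case price of event-wise affine adaptation under fixed recourse and fixed costs. The base model can be improved from $n$ to $\sqrt n$ by roughly doubling the number of coefficients in its rule. Any further polynomial enlargement gains at most a factor of order $\sqrt{\log n}$.

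These are worst-case statements. In our hard problems the samples lie near a kink of the cost, so the results are consistent with good performance on typical instances. We leave open the corresponding trade-offs for other norms, for restricted supports, and for types strictly between 1 and ∞, as well as the logarithmic gap in Theorem 3.

## A. Auxiliary Results

We use four standard facts. Unless another source is given, see Vershynin (2018).

**(F1) Nets.** The unit sphere of $\mathbb R^n$ has a $\frac12$-net with at most $5^n$ points, and the convex hull of such a net contains $\frac12\mathbb B$. For $0<\varepsilon\le1$, the ball $\mathbb B$ is covered by at most $(3/\varepsilon)^n$ balls of radius $\varepsilon$ with centers in $\mathbb B$.

**(F2) Maxima.** Say that $X$ has variance proxy $\sigma^2$ if $\mathbb Ee^{\lambda X}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Proxies add under independent sums. The maximum of $N$ variables with proxy $\sigma^2$ has mean at most $\sigma\sqrt{2\log N}$. If $x$ is uniform on the unit sphere or on $\{\pm n^{-1/2}\}^n$, then $b^\top x$ has proxy $\|b\|^2/n$.

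**(F3) Gaussian concentration.** If $\zeta$ is standard Gaussian and $F$ is $\lambda$-Lipschitz, each one-sided deviation of size $t$ of $F(\zeta)$ from its mean has probability at most $e^{-t^2/(2\lambda^2)}$.

**(F4) Level sets.** Let $g$ range over an affine subspace of $\mathbb R^J$ of dimension at most $k$, where $k\ge1$, and fix $t$. The sets $\{j\mid g_j\ge t\}$ form a family of VC dimension at most $k+2$, and so do the sets $\{j\mid g_j\le t\}$ (Dudley 1978). The bound persists after intersection with a fixed set. For such a family and a probability measure $\mu$ on $[J]$, Theorems 8.3.23 and 8.3.18 of Vershynin (2018) give:

- (a) The empirical measure $\mu_r$ of $r$ independent draws satisfies $\mathbb E\sup_D|\mu_r(D)-\mu(D)|\le C\sqrt{k/r}$.
- (b) For $0<\varepsilon<1$, a subfamily whose pairwise symmetric differences have measure above $\varepsilon$ has at most $(2/\varepsilon)^{Ck}$ members.

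We abbreviate $h=h(w)$ and $T=T(w)$. The first lemma is standard; compare Mohajerin Esfahani and Kuhn (2018).

**Lemma 1.** *We have $V_\infty(w,\theta)=\frac1S\sum_s\sup_{x\in\mathbb B}f(w,\hat u_s+\theta x)$. If $f(w,\cdot)$ is infinite somewhere, then $V_1(w,\theta)=\infty$. Otherwise, $\kappa=\max_{\pi\in\Pi}\|T^\top\pi\|$ is finite,*

$$V_1(w,\theta)=\frac1S\sum_sf(w,\hat u_s)+\kappa\theta,$$

*and for every $x$ there is $y$ with $Wy\ge Tx$ and $q^\top y\le\kappa\|x\|$.*

*Proof.* The first claim follows from the definition. For the second, move a small mass to an infeasible point.

Now let $f(w,u)=\sup_{\pi\in\Pi}\pi^\top(h+Tu)$ be finite for all $u$. Then $T^\top$ vanishes on the recession cone of $\Pi$, so $\kappa$ is attained at some $\pi^\star$. The function $f(w,\cdot)$ is $\kappa$-Lipschitz, which bounds $V_1$ from above.

For the reverse bound, choose a unit vector $d$ with $\pi^{\star\top}Td=\kappa$. Move a fraction $\delta$ of the mass of each sample by $\theta d/\delta$, bound the cost of the moved mass from below using $\pi^\star$, and let $\delta\to0$. The last claim follows from linear programming duality. □

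The next lemma is a familiar consequence of Auerbach's argument.

**Lemma 2.** *If $E\subseteq\mathbb R^J$ is a subspace of dimension $d$, then $\sum_j\max\{|y_j|\mid y\in E,\ \|y\|_1\le1\}\le d$.*

*Proof.* Choose $y^1,\dots,y^d$ in the $\ell_1$ unit ball of $E$ with the largest absolute determinant. By Cramer's rule, every $y$ in that ball is a combination of these vectors with coefficients in $[-1,1]$. Hence $|y_j|\le\sum_i|y^i_j|$. Sum over $j$. □

The third lemma puts a cell into a normal form, using the change of density of Lewis (1978).

**Lemma 3.** *Let $Q$ be a full-dimensional $k$-cell of radius $\gamma$. There exist a probability vector $\mu$ on a finite index set, unit vectors $d_j\in\mathbb R^n$, a space $G$ of vectors $(g_j)$ with $\dim G\le k$, a symmetric positive definite matrix $R$, and an $R$-invariant subspace $H$, with the following properties.*

*(a) $\sum_j\mu_jd_jd_j^\top=I/n$, and the eigenvalues of $R$ on $H$ are at most 1.*

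*(b) If $\bar d_j$ is the orthogonal projection of $d_j$ onto $H$, then $J_0=\{j\mid\|\bar d_j\|\ge\frac12\}$ satisfies $\mu(J_0)\ge\frac13$.*

*(c) If $t>0$ and $R\xi\in tQ$, there is $g\in G$ such that the numbers $\eta_j=d_j^\top\xi+g_j$ are nonnegative and $\sum_j\mu_j\eta_j\le2\gamma t/n$.*

*Proof.* Write $Q=A(E\cap\Delta)$. Since $A$ maps $E$ onto $\mathbb R^n$, there is a matrix $Y$ with range in $E$ and $AY=I$. Moreover, $\dim(E\cap\ker A)\le k$. Let $b_j^\top$ be the rows of $Y$, and keep only the indices with $b_j\ne0$. These rows span $\mathbb R^n$.

On the matrices with positive determinant, the function $\sum_j\|Mb_j\|-\log\det M$ has compact sublevel sets, so it has a minimizer $M$. Replacing $M$ by $(M^\top M)^{1/2}$, we may take it symmetric positive definite. Set $\mu_j=\|Mb_j\|/n$ and $d_j=Mb_j/\|Mb_j\|$. Differentiating along $(I+\varepsilon X)M$ gives

$$n\sum_j\mu_jd_j^\top Xd_j=\operatorname{tr}X\qquad\text{for all }X.$$

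Thus $\sum_j\mu_jd_jd_j^\top=I/n$, and taking traces gives $\sum_j\mu_j=1$.

Next,

$$\operatorname{tr}M=\operatorname{tr}(MAY)=\sum_ja_j^\top Mb_j\le\gamma n.$$

Let $R=M/(2\gamma)$, and let $H$ be spanned by the eigenvectors of $R$ with eigenvalue at most 1. Then (a) holds. Since $\operatorname{tr}R\le n/2$, we have $\dim H\ge n/2$. Therefore

$$\tfrac12\le\frac{\dim H}{n}=\sum_j\mu_j\|\bar d_j\|^2\le\mu(J_0)+\tfrac14\big(1-\mu(J_0)\big),$$

which gives (b).

If $R\xi\in tQ$, some $y=YR\xi+y^0$ with $y^0\in E\cap\ker A$ lies in $t\Delta$. Put

$$\eta_j=\frac{2\gamma y_j}{n\mu_j}=d_j^\top\xi+\frac{2\gamma y_j^0}{n\mu_j}.$$

This proves (c), with $G$ the image of $E\cap\ker A$ under the indicated rescaling. □

## B. Proofs

**Proof of Proposition 1.** *(i)* The full-dimensional cells of the cover already cover $\mathbb B$, because their union is closed and contains almost all of $\mathbb B$. Keep only these, repeating one if necessary.

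Consider one of them, $Q_m=A(E\cap\Delta)$. The map $\lambda\mapsto(A\lambda,\mathbf 1^\top\lambda)$ sends $E$ onto $\mathbb R^{n+1}$, so its kernel has dimension at most $k-1$. Appending $k-1$ linear functionals gives an injective linear map $\Lambda:E\to\mathbb R^{n+k}$. Write $\Lambda\lambda=(x,v)$, so that $x=A\lambda$ and $v_1=\mathbf 1^\top\lambda$. Let $\lambda(x,v)\in E$ be a linear left inverse. Define

$$\mathcal Z_{sm}=\{(\hat u_s+x,v)\mid\lambda(x,v)\ge0,\ \ \Lambda\lambda(x,v)=(x,v),\ \ \|x\|\le v_1\},$$

adding $v_1=\theta$ if $p=\infty$. Let $\mathcal F$ contain all distributions with these supports under which $\tilde s$ is uniform and $\mathbb E[\tilde v_1]\le\theta$.

If $\|x\|\le t$, then $x\in tQ_m$ for some $m$, so $x$ has a lift with $v_1=t$. Choose $t=\|x\|$ for $p=1$ and $t=\theta$ for $p=\infty$. Taking the least such $m$ and the weight vector of least norm makes the lift measurable. Hence $\mathcal F$ is a refinement, and it does not depend on (1) or on $w$.

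We may assume $V_p(w,\gamma\theta)<\infty$. For $p=\infty$, let $y^{sj}$ solve (1) at $\hat u_s+\theta a_j$, and set

$$y_{sm}=\frac1\theta\sum_j\lambda_j(x,v)\,y^{sj}.$$

On $\mathcal Z_{sm}$, the weights $\lambda_j/\theta$ are nonnegative, sum to one, and average the points $\hat u_s+\theta a_j$ to $\hat u_s+x$. The rule is therefore feasible. Its cost is at most the supremum of $f(w,\cdot)$ over $\hat u_s+\gamma\theta\mathbb B$.

For $p=1$, let $y^s$ solve (1) at $\hat u_s$. By Lemma 1, choose $\bar y^j$ with $W\bar y^j\ge Ta_j$ and $q^\top\bar y^j\le\kappa\gamma$. The rule

$$y_{sm}=y^s+\sum_j\lambda_j(x,v)\,\bar y^j$$

is feasible and costs at most $f(w,\hat u_s)+\kappa\gamma v_1$. In both cases, Lemma 1 gives (3).

*(ii)* Suppose that a feasible rule has objective value below $\tau$. Costs are nonnegative, so $\tau>0$. We claim that some $s$ has the following property: every $u\in\frac\theta2\mathbb B$ admits $m$ and $v$ with $(u,v)\in\mathcal Z_{sm}$ and $\mathbf 1^\top y_{sm}(u,v)\le\tau$.

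Otherwise, choose a counterexample $u_s$ for each $s$. Since $\|u_s-\hat u_s\|\le\theta$, the distribution of $(u_{\tilde s},\tilde s)$ lies in $\mathcal G_p(\theta)$. Under its lift in $\mathcal F$, the cost exceeds $\tau$ almost surely, which is a contradiction.

Fix such an $s$. The affine map

$$z\mapsto\big(y_{sm}(z)/\tau,\ 1-\mathbf 1^\top y_{sm}(z)/\tau\big)$$

takes values in a subspace $E_m$ of dimension at most $n+k+1$. Let $A=(2\tau/\theta)[A_0\ \ 0]$. By the claim, the $(k+1)$-cells $A(E_m\cap\Delta)$ cover $\mathbb B$. Thus $2\tau/\theta\ge\gamma^\star(n,K,k+1)$. □

**Proof of Proposition 2.** Put $\lambda=\log(2+k/n)$. If $\lambda>n$, the claim follows from $\gamma^\star\ge1$. Otherwise, let $r=\lceil n/\lambda\rceil\le2n/\lambda$.

Let $Q=A(E\cap\Delta)$ be a $k$-cell of radius $\gamma$. For $y\in E\cap\Delta$, the product distribution $y^{\otimes r}$ on $[J]^r$ lies in the $r$-th symmetric tensor power of $E$. The dimension of that space is at most

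$$\binom{n+k+r-1}{r}\le\Big(e\big(1+\tfrac{n+k}{r}\big)\Big)^r\le\big(e(1+\lambda e^\lambda)\big)^r\le e^{(1+2\lambda)r}\le e^{7n}.$$

For $\mathbf j\in[J]^r$, let $M_{\mathbf j}$ be the largest probability that any of these distributions gives to $\mathbf j$. Lemma 2 yields $\sum_{\mathbf j}M_{\mathbf j}\le e^{7n}$.

Let $\bar a_{\mathbf j}$ be the average of the columns indexed by $\mathbf j$. If $u=Ay$ and $\mathbf j$ has distribution $y^{\otimes r}$, then $\mathbb E\|\bar a_{\mathbf j}-u\|^2\le\gamma^2/r$. By Markov's inequality, every $u\in Q$ satisfies

$$\frac34\le\sum_{\mathbf j:\ \|u-\bar a_{\mathbf j}\|\le2\gamma/\sqrt r}M_{\mathbf j}.$$

Integrating over $Q$ gives

$$\operatorname{vol}Q\le\tfrac43e^{7n}(2\gamma/\sqrt r)^n\operatorname{vol}\mathbb B.$$

If $K$ such cells cover $\mathbb B$, it follows that $\gamma\ge cK^{-1/n}\sqrt r$. □

**Proof of Proposition 3.** *Step 1: one cell.* We show that a $k$-cell $Q\supseteq\mathbb B$ of radius $\gamma$ has $\gamma\ge cn/\sqrt k$. Let $c_0$ be a small absolute constant, chosen below. If $k>c_0n$, then $\log(2+k/n)\le Ck/n$, and Proposition 2 suffices. Assume $k\le c_0n$ and apply Lemma 3.

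Draw indices $j_1,\dots,j_r$ from $\mu$ and uniform signs $\epsilon_1,\dots,\epsilon_r$, all independently. Let

$$\xi=\sum_{i\in[r]}\epsilon_i\bar d_{j_i}\in H,$$

so that $\mathbb E\|\xi\|^2\le r$. Given the indices, $d_{j_i}^\top\xi$ equals $\epsilon_i\|\bar d_{j_i}\|^2$ plus an independent symmetric variable. Hence $d_{j_i}^\top\xi\le-\frac14$ with probability at least $\frac13\cdot\frac12\cdot\frac12=\frac1{12}$. Let $X$ be the fraction of $i\in[r]$ for which this occurs.

Let $U$ be the supremum of $|\mu_r(D)-\mu(D)|$ over the sets $D=\{j\mid g_j\ge\frac14\}$ with $g\in G$. By (F4a), we can take $r=\lceil Ck\rceil$ so that $\mathbb EU\le\frac1{48}$. Then

$$\mathbb E\Big[X-U-\frac{\|\xi\|^2}{48r}\Big]\ge\frac1{24}.$$

Fix an outcome for which the bracket is at least $\frac1{24}$. It has $X-U\ge\frac1{24}$ and $\|\xi\|\le t:=\sqrt{48r}$.

Since $\|R\xi\|\le t$, we have $R\xi\in tQ$. Take $g$ and $\eta$ from Lemma 3(c). Nonnegativity of $\eta$ forces $g_{j_i}\ge\frac14$ for a fraction at least $X$ of the sample. Therefore $\mu\{j\mid g_j\ge\frac14\}\ge\frac1{24}$. By Lemma 3(a),

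$$\mu\{j\mid|d_j^\top\xi|>\tfrac18\}\le\frac{64t^2}{n}\le\frac1{48},$$

provided that $c_0$ is small enough. So $\eta_j\ge\frac18$ on a set of measure at least $\frac1{48}$. This gives $2\gamma t/n\ge\frac1{384}$, as required.

*Step 2: sections.* Let $Q=A(E\cap\Delta)$ be a full-dimensional $k$-cell of radius $\gamma$. Let $F$ be a subspace of $\mathbb R^n$ and let $u\perp F$. We claim that $(Q-u)\cap F$ is a $k$-cell of radius $\gamma$ in the Euclidean space $F$.

The map $y\mapsto(Ay,\mathbf 1^\top y)$ on $E$ has a kernel of dimension at most $k-1$. The preimage $E'$ of $\{(x+\alpha u,\alpha)\mid x\in F,\ \alpha\in\mathbb R\}$ thus has dimension at most $\dim F+k$. With $P_F$ the orthogonal projection onto $F$, we have $(Q-u)\cap F=P_FA(E'\cap\Delta)$. This proves the claim.

*Step 3: $K\le n/4$.* Let $Q_1,\dots,Q_K$ be $k$-cells of radius $\gamma$ that cover $\mathbb B$. As before, we may take them full-dimensional. Starting from $u_0=0$ and $F_0=\mathbb R^n$, we try to construct points $u_m$ and subspaces $F_m$ with

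$$u_m\perp F_m,\qquad\dim F_m\ge n-2m,\qquad\|u_m\|^2\le m/K,$$

such that $u_m+F_m$ misses $Q_1,\dots,Q_m$.

Suppose that some $x\in F_{m-1}$ with $\|x\|\le K^{-1/2}$ satisfies $u_{m-1}+x\notin Q_m$. Set $u_m=u_{m-1}+x$. Let $\nu$ be the normal of a hyperplane that strictly separates $u_m$ from $Q_m$, and set $F_m=F_{m-1}\cap\{x,\nu\}^\perp$. All the required properties hold.

The construction cannot complete step $K$, since $u_K$ would be an uncovered point of $\mathbb B$. Hence, for some $m$, the section $(Q_m-u_{m-1})\cap F_{m-1}$ contains the ball of radius $K^{-1/2}$ about the origin of $F_{m-1}$. This subspace has dimension at least $n/2$. After scaling by $\sqrt K$, Steps 1 and 2 give $\gamma\sqrt K\ge cn/\sqrt k$.

*Step 4: $K>n/4$.* The case $n=1$ follows from $\gamma^\star\ge1$. For $n\ge2$,

$$K^{1/n-1/2}\le(n/4)^{1/n-1/2}\le C/\sqrt n,$$

so $n/\sqrt{Kk}\le CK^{-1/n}\sqrt{n/k}$. Since $\log(2+k/n)\le2k$, Proposition 2 completes the proof. □

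**Proof of Proposition 4.** Suppose that $\mathbb B$ is covered by $K$ cells, each a $k$-cell of radius $\gamma$. Let $\omega$ be standard Gaussian in $\mathbb R^n$. Since $\|\omega\|\le2\sqrt n$ with probability at least $\frac34$, some cell $Q$ satisfies

$$\mathbb P[\omega\in2\sqrt n\,Q]\ge\frac3{4K}.$$

This cell is full-dimensional, and we apply Lemma 3 to it.

The covariance $R^{-2}$ of $R^{-1}\omega$ dominates the orthogonal projection onto $H$. Thus $R^{-1}\omega$ is distributed as $\zeta+\xi_0$, where $\zeta$ is standard Gaussian on $H$ and $\xi_0$ is an independent Gaussian vector. Fix a value of $\xi_0$ such that $R(\zeta+\xi_0)\in2\sqrt n\,Q$ with probability at least $3/(4K)$. Let $\mathcal E$ be the event that this inclusion holds and $\|\zeta\|\le2\sqrt n$. By (F3),

$$\mathbb P[\mathcal E]\ge\frac3{4K}-e^{-n/2}.\tag{6}$$

Put $\tau=4\gamma/\sqrt n$ and $t=12\tau+7$. Let $G'$ be the translate of $G$ by the vector $(d_j^\top\xi_0)_j$. Let $\mathcal D$ consist of the sets $\{j\in J_0\mid g_j\le t\}$, with $g\in G'$, that have measure at least $\frac16$. This family does not depend on $\zeta$. For $D\in\mathcal D$, define

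$$F_D(\zeta)=\sum_{j\in D}\mu_j\min\{1,(-t-d_j^\top\zeta)^+\}.$$

*On $\mathcal E$, some $F_D$ vanishes.* By Lemma 3(c), there is $g\in G'$ with $\eta_j=d_j^\top\zeta+g_j\ge0$ and $\sum_j\mu_j\eta_j\le\tau$. Markov's inequality and Lemma 3(a) give

$$\mu\{j\mid\eta_j>12\tau\}\le\tfrac1{12},\qquad\mu\{j\mid|d_j^\top\zeta|>7\}\le\tfrac4{49}<\tfrac1{12}.$$

Outside these two sets, $g_j\le t$. Hence $D=\{j\in J_0\mid g_j\le t\}$ belongs to $\mathcal D$. On $D$ we have $d_j^\top\zeta\ge-g_j\ge-t$, so $F_D(\zeta)=0$.

*This is unlikely.* Let $\beta$ be the probability that a standard normal variable exceeds $2t+2$. For $j\in J_0$, the variable $d_j^\top\zeta$ has standard deviation at least $\frac12$. Thus $\mathbb EF_D\ge\beta/6$ for every $D\in\mathcal D$. By the Cauchy–Schwarz inequality and Lemma 3(a), $F_D$ is $n^{-1/2}$-Lipschitz. So (F3) gives

$$\mathbb P[F_D\le\beta/12]\le e^{-n\beta^2/288}.$$

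Choose a maximal subfamily of $\mathcal D$ whose pairwise symmetric differences have measure above $\beta/12$. By (F4b), it has at most $e^{Ck/\beta}$ members. If $F_D=0$ for some $D\in\mathcal D$, then $F_{D'}\le\beta/12$ for some member $D'$ of the subfamily. A union bound and (6) yield

$$\frac3{4K}\le2\exp\Big(\frac{Ck}\beta-\frac{n\beta^2}{288}\Big).$$

It follows that $\beta^3\le C(k+\log K)/n$. Since $\beta\ge e^{-Ct^2}$ and $t=48\gamma/\sqrt n+7$, we obtain

$$\log\frac n{k+\log K}\le C\Big(1+\frac{\gamma^2}n\Big).$$

The claim follows when $C_0$ is large enough. □

**Proof of Theorem 2.** For the lower bound, it suffices to treat each term of $\Gamma$ separately. The first follows from $\gamma^\star\ge1$ and the second from Proposition 3. If $n\ge C_0(k+\log K)$, the third follows from Proposition 4. Otherwise, the logarithm in its numerator is bounded, and it follows from Proposition 2.

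For the upper bound we use four constructions. Note that a $k$-cell is also a $k'$-cell for every $k'\ge k$.

*Rotated blocks.* Let $k\le n$. Partition $[n]$ into nonempty blocks $I_1,\dots,I_k$ of size at most $2n/k$, and define the norm

$$\|x\|_{(k)}=\sum_{b\in[k]}|I_b|\max_{i\in I_b}|x_i|.$$

The set $\{x\mid\|x\|_{(k)}\le\gamma\}$ is a $k$-cell of radius $\gamma$. Indeed, take as columns $\pm\gamma$ times the coordinate vectors, and let $E$ consist of the weights

$$y_i^\pm=\frac{t_b\pm x_i}{2\gamma}\quad(i\in I_b),\qquad(x,t)\in\mathbb R^{n+k}.\tag{7}$$

Then $Ay=x$. Moreover, $y\in\Delta$ exactly when $|x_i|\le t_b$ for $i\in I_b$ and $\sum_b|I_b|t_b=\gamma$.

We have $\|x\|_{(k)}=\max_\sigma\sigma^\top x$, where $\sigma$ has one nonzero entry, equal to $\pm|I_b|$, in each block. There are at most $(4n/k)^k$ such vectors, and each has $\|\sigma\|^2\le4n^2/k$.

Let $U_1,\dots,U_K$ be independent uniformly distributed orthogonal matrices. For a unit vector $x$ and fixed $\sigma_1,\dots,\sigma_K$, the sum $\sum_m\sigma_m^\top U_mx$ has variance proxy $4Kn/k$. By (F1) and (F2),

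$$\mathbb E\max_{x\in\mathbb B}\frac1K\sum_{m\in[K]}\|U_mx\|_{(k)}\le\frac2K\sqrt{\frac{8Kn}k\Big(n\log5+Kk\log\frac{4n}k\Big)}.$$

Fix matrices that achieve this bound. A minimum is at most an average, so the $K$ rotated $k$-cells $\{x\mid\|U_mx\|_{(k)}\le\gamma\}$ cover $\mathbb B$ for some

$$\gamma\le C\Big(\frac n{\sqrt{Kk}}+\sqrt{n\log(2+n/k)}\Big).\tag{8}$$

*Rounding.* Let $1\le r\le n$ and $\|x\|_{(r)}\le\gamma$. The $r$ numbers $r|I_b|\max_{i\in I_b}|x_i|/\gamma$ sum to at most $r$. They are therefore dominated by nonnegative integers $\ell_b$ that sum to $2r$. There are $\binom{3r-1}{r-1}\le8^r$ such integer vectors.

Each defines a box with half-widths $t_b=\gamma\ell_b/(r|I_b|)$, which satisfy $\sum_b|I_b|t_b=2\gamma$. This box is a 1-cell of radius $2\gamma$: use (7) with $2\gamma$ in place of $\gamma$, and restrict $t$ to multiples of this one vector. Applying this to the cover (8) with $n$ rotations and $r$ blocks gives

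$$\gamma^\star(n,n8^r,1)\le C\sqrt{n\log(2+n/r)}.\tag{9}$$

*Block nets.* Let $k\ge5n$ and $r=\min\{n,\lfloor\log_5(k/n)\rfloor\}$. Split the coordinates into $\lceil n/r\rceil$ blocks of size at most $r$, and take a $\frac12$-net of the unit sphere of each block. This gives at most $n5^r\le k$ points.

Their convex hull contains every $x$ whose blocks have Euclidean norms summing to at most $\frac12$. After scaling by $2\sqrt{\lceil n/r\rceil}$, it contains $\mathbb B$. It is a $k$-cell, with $E$ the whole weight space. For $n\le k<5n$, we use instead $\|x\|_{(n)}=\|x\|_1\le\sqrt n\|x\|$. Hence

$$\gamma^\star(n,1,k)\le C\Big(1+\sqrt{n/\log(2+k/n)}\Big)\qquad\text{for }k\ge n.\tag{10}$$

*Localization.* If $Q=A(E\cap\Delta)$ has radius $\gamma$ and $x_0\in\mathbb B$, then

$$x_0+\varepsilon Q=(x_0\mathbf 1^\top+\varepsilon A)(E\cap\Delta)$$

has radius $1+\varepsilon\gamma$. Applying (F1) with $\varepsilon=3K_2^{-1/n}$ gives

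$$\gamma^\star(n,K_1K_2,k)\le1+3K_2^{-1/n}\gamma^\star(n,K_1,k).\tag{11}$$

If $\varepsilon>1$, this inequality is trivial.

*Assembly.* If $k\ge n$, then (10) and (11) give the result. Now let $k<n$, so that $\log(2+k/n)\le\log3$.

If $K\ge n8^n$, use (9) with $r=n$, and then (11) with $K_2=\lfloor K/(n8^n)\rfloor$. Since $K_2^{-1/n}\le16K^{-1/n}$, we get $\gamma^\star\le1+CK^{-1/n}\sqrt n\le C\Gamma$.

If $K<n8^n$, then $K^{-1/n}\ge\frac1{16}$. Let $r=\max\{k,\lfloor\log_8(K/n)\rfloor\}<n$. Using (8) when $r=k$ and (9) otherwise, we get

$$\gamma^\star\le C\Big(\frac n{\sqrt{Kk}}+\sqrt{n\log(2+n/r)}\Big).$$

It remains to check that $\log(2+n/r)\le C\log(2+n/(k+\log K))$. We have $k+\log K\le C(r+\log n)$, which settles the case $r\ge\log n$. If $r<\log n$, the logarithm on the right is at least $\log(2+n/(C\log n))\ge c\log(2+n)$, which settles the other case.

All cells used have either $2n$ columns or at most $k$ columns. □

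**Proof of Theorem 1.** Part (i) follows from Proposition 1(i) and Theorem 2.

For part (ii), $k+1\le2k$ implies $\Gamma(n,K,k+1)\ge c\,\Gamma(n,K,k)$. Proposition 1(ii) and Theorem 2 thus give $V_{\mathcal F}\ge c\,\Gamma\theta$. On the other hand, $f(u)\le2\|u\|$ gives $V_p(\gamma\theta)\le\theta+2\gamma\theta\le3\gamma\theta$ for every $\gamma\ge1$. Both claims follow. □

**Proof of Theorem 3.** *(i)* We first prove a covering statement. Its first step is a version of the level-one inequality (Talagrand 1996), and its second is the perceptron argument (Novikoff 1962).

*Claim.* Let a system $Wy\ge h+Tx$ have $L$ rows, let $D\ge1$ be an integer, and put $t=\sqrt{2\log(2L)}$. Suppose that the system is solvable whenever $\|x\|\le2+2t\sqrt{n/D}$. Then $\mathbb B$ is covered by at most $(L+1)^{D-1}$ polyhedra, each of which carries an affine solution.

Let $\rho=2t/\sqrt D$, and fix a center $x_0$ with $\|x_0\|\le2$. For each $\epsilon\in\{\pm1\}^n$, choose a solution $y(\epsilon)$ at $x_0+\rho\epsilon$, with slack vector $\sigma(\epsilon)\ge0$. Let $\epsilon^\ell$ maximize $\sigma_\ell$. With $\epsilon$ uniform, define

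$$\bar y=\frac12\mathbb E\,y(\epsilon)+\frac1{4L}\sum_{\ell\in[L]}\big(y(\epsilon^\ell)+y(-\epsilon^\ell)\big),\qquad\hat y(x)=\bar y+\frac1\rho\mathbb E[y(\epsilon)\epsilon^\top](x-x_0).$$

The $\ell$-th slack of $\hat y(x)$ at $x$ equals $\bar\sigma_\ell+b_\ell^\top(x-x_0)/\rho$, where

$$b_\ell=\mathbb E[\sigma_\ell(\epsilon)\epsilon],\qquad\bar\sigma_\ell\ge\frac12\mathbb E\sigma_\ell+\frac1{4L}\max\sigma_\ell.$$

For a unit vector $d$, Hoeffding's inequality and $t\ge1$ give $\mathbb E(d^\top\epsilon-t)^+\le e^{-t^2/2}/t\le t/(2L)$. Hence

$$d^\top b_\ell\le t\,\mathbb E\sigma_\ell+\frac t{2L}\max\sigma_\ell\le2t\bar\sigma_\ell,$$

and so $\|b_\ell\|\le2t\bar\sigma_\ell$.

Let $P(x_0)$ be the polyhedron on which $\hat y$ is feasible. If $x$ violates its $\ell$-th inequality, then $\nu=-b_\ell/\|b_\ell\|$ satisfies $\nu^\top(x-x_0)>D^{-1/2}$. Replacing $x_0$ by $x_0+D^{-1/2}\nu$ then decreases $\|x-x_0\|^2$ by more than $1/D$.

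For $x\in\mathbb B$, start at $x_0=0$ and repeat this move. The centers stay within distance 1 of $x$, so they have norm at most 2. After at most $D-1$ moves, $x\in P(x_0)$. Each center has at most $L$ successors, so at most $\sum_{i=0}^{D-1}L^i\le(L+1)^{D-1}$ centers occur over all $x$. This proves the claim.

We apply the claim to systems with $L+1$ rows, taking

$$D=1+\Big\lfloor\frac{\log K}{\log(L+2)}\Big\rfloor,\qquad\gamma=2+2\sqrt{\frac{2n\log(2L+2)}D}.$$

It yields at most $K$ polyhedra. Since $D\ge c\log(2KL)/\log(2L)$, this $\gamma$ is at most the stated factor. We may assume $V_p(w,\gamma\theta)<\infty$. For each sample $s$, use the system

$$\begin{aligned}&Wy\ge h+T(\hat u_s+\theta x),&&q^\top y\le\sup_{x'\in\mathbb B}f(w,\hat u_s+\gamma\theta x')&&\text{if }p=\infty,\\&Wy\ge Tx,&&q^\top y\le\kappa\gamma&&\text{if }p=1.\end{aligned}$$

By Lemma 1, it is solvable for $\|x\|\le\gamma$. Let $P_{sm}$ be the resulting polyhedra that meet $\mathbb B$, repeated if necessary, and let $\hat y_{sm}$ be their affine solutions. Define

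$$\mathcal Z_{sm}=\{(\hat u_s+vx,v)\mid x\in P_{sm}\cap\mathbb B,\ v\ge0\},$$

with $v=\theta$ if $p=\infty$, and define $\mathcal F$ as in the proof of Proposition 1. For $K=1$, these are the supports of the base model.

Use the rule $\hat y_{sm}(x)$ for $p=\infty$. For $p=1$, use $y^s+v\hat y_{sm}(x)$, where $y^s$ solves (1) at $\hat u_s$. Both rules are affine in $(u,v)$ and feasible, and Lemma 1 gives (3).

*(ii)* Consider (5) with one sample at the origin. Linear programming duality gives

$$f(u)=\frac1n\max_{|I|\le n}\sum_{j\in I}a_j^\top u.$$

Thus $V_p(\theta)=\kappa\theta$, where $\kappa=\frac1n\max_{|I|\le n}\|\sum_{j\in I}a_j\|>0$. Since $V_{\mathcal F}\ge V_p(\theta)$, the claim is trivial for bounded $n$. We assume that $n$ is large.

Draw the $a_j$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. There are at most $(N+1)^n$ sets $I$, so (F1) and (F2) give $\mathbb E\kappa\le C\sqrt{(\log N)/n}$.

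By Baraniuk et al. (2008, Theorem 5.2), there is an absolute constant $c_1\in(0,1]$ such that the following holds with probability at least $1-2e^{-cn}$. Every submatrix $A_I=(a_j)_{j\in I}$ with $1\le|I|\le c_1n/\log N$ has smallest singular value at least $\frac12$. Using Markov's inequality, fix vectors that have this property and satisfy $\kappa\le C\sqrt{(\log N)/n}$.

Given $K$, let $r=1+\lfloor2\log K/\log N\rfloor$, so that $r\log N\le2\log(2KL)$. If $r\log N>c_1n$, the claim is again trivial. Otherwise $r\le n\le N$. Put $\tau=\theta/(4\sqrt r)$, and suppose that a feasible rule has objective value below $\tau$.

In event $m$, the $y$-part of the rule takes values in a subspace $E_m\subseteq\mathbb R^N$ of dimension at most $n+k+1$. Let $J_m$ be the set of $j$ for which some $y\in E_m$ has $\|y\|_1\le n\tau$ and $y_j\ge\tau$. Lemma 2 gives

$$|J_m|\le n(n+k+1)=\sqrt N.$$

A uniformly random $r$-subset of $[N]$ therefore lies in $J_m$ with probability at most $N^{-r/2}<1/K$. Hence some $r$-subset $I$ lies in no $J_m$.

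Let $u=2\tau A_I(A_I^\top A_I)^{-1}\mathbf 1$. Then $\|u\|\le4\tau\sqrt r=\theta$, and $a_j^\top u=2\tau$ for $j\in I$. The point mass at $u$ has a lift in $\mathcal F$. So in some event $m$, the rule produces a solution $(t,y)$ that is feasible at $u$ and costs at most $\tau$.

This solution has $t\le\tau$ and $\|y\|_1\le n\tau$. Feasibility then gives $y_j\ge\tau$ for all $j\in I$. Thus $I\subseteq J_m$, which is a contradiction. We conclude that

$$\frac{V_{\mathcal F}}{V_p(\theta)}\ge\frac1{4\kappa\sqrt r}\ge c\sqrt{\frac n{r\log N}}\ge c\sqrt{\frac n{\log(2KL)}}.\qquad\square$$
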